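# On the Memory–Lifetime Trade-off of Gaussian Tensor-Power Recurrent Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A tensor-power (TP) recurrent model updates its state by a homogeneous polynomial of degree $p$. Qiu et al. (2021) argued that long memory requires a high degree when the weights are random, and that a high degree causes instability. We determine how much memory is compatible with stability in the Gaussian case of their model. The degree is a fixed integer $p\ge2$, there is no bias, the state starts at zero, and Gaussian noise enters at least a fixed fraction of the $n$ coordinates. Memory is measured by the decay of the Jacobian. Suppose the state must stay in a fixed ball for $H$ steps, where $\log n\ll\log H\ll n$. We prove that the longest memory attainable by any weight variance is $(1+o(1))(\kappa/\log H)^{1/3}$, with an explicit $\kappa$ of order $n$. When all coordinates receive noise, $\kappa=2n/(3(p-1)^2)$. In all cases the optimum decreases with the degree. The main step is a sharp escape-time law for a network that reuses one random tensor for up to $e^{o(n)}$ steps.

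## 1 Introduction

Polynomial transitions appear in many recurrent neural networks (RNNs) (Sutskever et al., 2011; Yu et al., 2017). Qiu et al. (2021) unified them as TP recurrent models and stated two theorems. The first concerns a random tensor with variance parameter $\sigma^2$ in dimension $n$. It says that long memory requires a degree of order at least $(n\sigma^2)^{-1/2}$. The second says that a nondegenerate model of degree $p>1$ has an unbounded Jacobian.

These statements suggest a conflict between memory and stability, but they do not measure it. The first does not say how much memory a given degree provides. The second concerns states that the process might not visit for a very long time. Two questions remain. *How long does a random TP model run before it becomes unstable? How far back can it remember if it must run for a prescribed time?*

We answer both for Gaussian weights and integer degrees, with Gaussian noise on a positive fraction of the coordinates. There is a sharp threshold at $n\sigma^2=(p-1)^{p-1}/p^p$, when the noise has unit energy. Just below it, the model has a long memory time $\tau$ (*Thm. 2*). For $1\ll\tau\ll n^{1/3}$, its lifetime $T$ satisfies (*Thm. 1*)

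$$\tau^3\log(T/\tau)=(1+o(1))\,\kappa .$$

This gives a limit on memory that holds for every weight variance, together with a variance that attains it (*Thm. 3*). At a given horizon, doubling the optimal memory requires eight times the dimension. Among degrees $p\ge2$, the best is two.

### 1.1 Related works

**Memory of recurrent processes.** Zhao et al. (2020) introduced recurrent network processes and studied their memory under a linear growth condition. The closest work to ours is Qiu et al. (2021), whose random model we use. The tendency of polynomial autoregressions to explode under unbounded noise is classical (Chan and Tong, 1994). Our concern is the time this takes in high dimension.

**Mean-field theory of random networks.** Recursions for the squared norm, and the associated gradient time scales, are standard (Molgedey et al., 1992; Schoenholz et al., 2017; Chen et al., 2018). Fournier et al. (2025) apply mean-field methods to non-reciprocal polynomial interactions. Our threshold and time scale $\tau$ are the ones such calculations predict.

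Rigorous results for reused Gaussian matrices cover a fixed number of steps (Moynot and Samuelides, 2002), $o(\log n)$ steps for general Lipschitz iterations (Reeves, 2025), and polynomially many steps for certain message-passing algorithms (Li and Wei, 2022). Seleznova (2026) studies how long the infinite-width description lasts in linear recurrences. The lifetime studied here is caused by rare fluctuations over much longer times, and these results do not determine it.

**Escape near a bifurcation.** For a one-dimensional system with fresh noise, the barrier near a saddle-node scales as the cube of the relaxation rate (Kurkijärvi, 1972; Dykman and Krivoglaz, 1980). This is the source of our exponent. Our contribution is to prove that the high-dimensional network with fixed weights obeys this law, including its constant. We borrow Gaussian conditioning from Bolthausen (2014) and Bayati and Montanari (2011), and exponential tilting from the theory of small random perturbations (Freidlin and Wentzell, 2012).

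*All proofs are in the supplementary material that follows the references.*

## 2 Preliminaries

This section specifies the model and defines its lifetime and memory length.

**Notation.** We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $x^+=\max(x,0)$. Limits are taken as $n\to\infty$, and $a\ll b$ means $a/b\to0$. An event holds *with high probability* (w.h.p.) if its probability, over both weights and noise, tends to one.

### 2.1 Tensor-power recurrent network process

The state $s_t\in\mathbb R^n$ consists of $l$ outputs and $n-l$ hidden units. The tensor-power recurrent network process is

$$s_t=F(s_{t-1})+e_t,\qquad F(s)=\mathcal M\cdot s^{\otimes p},\qquad e_t=(\varepsilon_t,0). \tag{1}$$

As in Assumption 2 of Qiu et al. (2021), $\mathcal M$ is the average of a tensor $\mathcal A\in\mathbb R^{n^{p+1}}$ over cyclic shifts of its first $p$ indices. It is drawn once and used at every step.

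**Assumption 1 (Gaussian model).** The integer $p\ge2$ is fixed, and $\rho n\le l\le n$ for a fixed $\rho>0$. The entries of $\mathcal A$ are i.i.d. $N(0,\sigma^2)$, where $\sigma>0$ may depend on $n$. The vectors $\varepsilon_t$ are i.i.d. $N(0,I_l/l)$ and independent of $\mathcal A$. The initial state is $s_0=0$.

We call $g=n\sigma^2$ the *gain* and $q_t=|s_t|^2$ the *energy*. Noise with covariance $\nu I_l/l$ reduces to this case by rescaling the state, which replaces $g$ by $g\nu^{p-1}$.

### 2.2 Lifetime and memory length

Qiu et al. define memory through summability of the autocovariance. The classical explosion argument shows that this definition is unavailable here.

**Proposition 1.** *Under Assumption 1, $|s_t|\to\infty$ almost surely, for every $n$ and every $\sigma>0$. The same holds from any initial state.*

Thus there is no stationary solution, even when $\mathcal M$ has spectral norm below one. In particular, Lemma 1 of Qiu et al. does not yield a stationary short-memory process for $p\ge2$. We work on finite horizons and measure memory by the Jacobian, in the manner of Bengio et al. (1994). Put

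$$J_{t,t'}=\frac{\partial s_{t'}}{\partial s_t}=DF(s_{t'-1})\cdots DF(s_t).$$

**Definition 1 (lifetime).** Fix $L\ge3$. The lifetime is $T=\min\{t:q_t>L\}$.

**Definition 2 (memory length).** The memory curve at horizon $H$ is

$$\Gamma_H(k)=\tfrac1n\|J_{H-k,H}\|_F^2,\qquad 0\le k\le H.$$

The memory length is $\mu_H=\max\{k:\Gamma_H(k)\ge1/e\}$ if $T>H$, and $\mu_H=0$ otherwise.

The number $\Gamma_H(k)$ is the mean squared linear response to a random unit perturbation made $k$ steps earlier. Our results hold for every fixed $L\ge 3$.

## 3 Memory and lifetime of the TP recurrent model

We first determine the lifetime and then derive the limit on memory. Both are expressed through the map

$$f(q)=1+gq^p,$$

which gives the expected next energy if the weights are redrawn. Set

$$g_c=\frac{(p-1)^{p-1}}{p^p},\qquad q_c=\frac p{p-1}.$$

For $g<g_c$, the map has two positive fixed points, with $1<q_-<q_c<q_+$. Define $\tau$ by

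$$e^{-1/\tau}=f'(q_-)=p(1-1/q_-).$$

As $g$ increases from $0$ to $g_c$, $\tau$ increases from $0$ to $\infty$. Finally, let

$$\kappa=\frac{2p^2}{3(p-1)^2}\left(\frac{(p-1)^2}{l}+\frac{2p-1}{n}\right)^{-1}. \tag{2}$$

This quantity has order $n$ and is strictly decreasing in $p$.

### 3.1 Perspective from stability analysis

**Theorem 1 (The lifetime obeys a cubic law near the threshold).** *Under Assumption 1, the following hold.*

*(a) If $\limsup g<g_c$, there is $c>0$ such that $T\ge e^{cn}$ w.h.p.*

*(b) If $g<g_c$ and $1\ll\tau\ll n^{1/3}$, then*

$$\frac{\tau^3\log(T/\tau)}{\kappa}\longrightarrow1\quad\text{in probability}.$$

*(c) If $g\ge g_c$, or if $g<g_c$ and $\liminf\tau/n^{1/3}>0$, then $T\le\omega_nn^{1/3}$ w.h.p. for every $\omega_n\to\infty$.*

If the tensor were redrawn at each step, the energy would be a scalar Markov chain, and (b) would describe its escape over $q_+$. The difficulty is that the trajectory can be far longer than the number of weights. We show that states at different nearby times are almost orthogonal, so their tensor powers probe almost independent parts of $\mathcal A$. This controls rare events in short windows. We then show that, until it escapes, the full trajectory closely follows trajectories restarted from zero.

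### 3.2 Perspective from the Jacobian

The same time scale governs forgetting.

**Theorem 2 (A surviving model forgets at rate $1/\tau$).** *Under Assumption 1, let $g<g_c$ and $\log n\ll\log H\ll n$. Then*

$$\mathbf 1_{\{T>H\}}\max_{0\le k\le H}\bigl|\Gamma_H(k)-e^{-k/\tau}\bigr|\longrightarrow0\quad\text{in probability}.$$

Long memory therefore requires a large $\tau$, while survival limits $\tau$. Optimizing gives our main result.

**Theorem 3 (The optimal memory obeys a cube-root law).** *Under Assumption 1, let $\log n\ll\log H\ll n$, fix $\epsilon\in(0,1)$, and put*

$$k_*=\left(\frac{\kappa}{\log H}\right)^{1/3}.$$

*For every sequence of weight variances, $\mu_H\le(1+\epsilon)k_*$ w.h.p. For the variance determined by $\tau=(1-\epsilon/2)k_*$, we have $T>H$ and $\mu_H\ge(1-\epsilon)k_*$ w.h.p.*

For $l=n$, this says that memory $k$ at horizon $H$ requires dimension

$$n\ge(1-o(1))\,\tfrac32(p-1)^2k^3\log H,$$

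and that the constant cannot be improved.

### 3.3 Discussion

At a fixed gain, increasing $p$ increases $\tau$ until the threshold is crossed. This agrees with the intuition of Qiu et al. However, on the horizons above, the memory length can diverge only when $n\sigma^2\to g_c$. For large $p$ this is approximately $1/(ep)$. The relevant degree is therefore of order $(n\sigma^2)^{-1}$, compared with the order $(n\sigma^2)^{-1/2}$ in their bound.

When the variance can be tuned, the effect of the degree reverses. Every degree can reach a large $\tau$, but a higher degree has a smaller escape barrier at the same $\tau$. For $l=n$, the best memory is proportional to $(p-1)^{-2/3}$.

## 4 Discussion and concluding remarks

The cube-root law is a limitation of random weights, and designed tensors can exceed it. For example, take $p=3$, $l=n/2$ and $F(y,h)=(0,|y|^2h)$. Then $h_t=0$ for all $t$, the lifetime is exponential in $n$, and $\Gamma_H(k)=\frac12\prod_{t=H-k}^{H-1}|\varepsilon_t|^4$ for $1\le k<H$. This tends to $1/2$ in probability whenever $k\ll n$.

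Our proofs do not cover general sub-Gaussian weights, a bias term, $l\ll n$, or the fractional-degree architecture of Qiu et al. The last case is of particular interest, because (2) diverges as $p$ decreases to one.

## References

Bayati, M. and Montanari, A. (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*, 57(2).

Bengio, Y., Simard, P., and Frasconi, P. (1994). Learning long-term dependencies with gradient descent is difficult. *IEEE Trans. Neural Networks*, 5(2).

Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Commun. Math. Phys.*, 325.

Chan, K. S. and Tong, H. (1994). A note on noisy chaos. *J. R. Stat. Soc. B*, 56(2).

Chen, M., Pennington, J., and Schoenholz, S. (2018). Dynamical isometry and a mean field theory of RNNs. *ICML*.

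Dykman, M. I. and Krivoglaz, M. A. (1980). Fluctuations in nonlinear systems near bifurcations corresponding to the appearance of new stable states. *Physica A*, 104.

Fournier, S. J., Pacco, A., Ros, V., and Urbani, P. (2025). Non-reciprocal interactions and high-dimensional chaos. arXiv:2503.20908.

Freidlin, M. I. and Wentzell, A. D. (2012). *Random Perturbations of Dynamical Systems*, 3rd ed. Springer.

Kurkijärvi, J. (1972). Intrinsic fluctuations in a superconducting ring closed with a Josephson junction. *Phys. Rev. B*, 6.

Li, G. and Wei, Y. (2022). A non-asymptotic framework for approximate message passing in spiked models. arXiv:2208.03313.

Meckes, E. (2019). *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press.

Molgedey, L., Schuchhardt, J., and Schuster, H. G. (1992). Suppressing chaos in neural networks by noise. *Phys. Rev. Lett.*, 69.

Moynot, O. and Samuelides, M. (2002). Large deviations and mean-field theory for asymmetric random recurrent neural networks. *Probab. Theory Relat. Fields*, 123.

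Qiu, H., Li, C., Weng, Y., Sun, Z., He, X., and Zhao, Q. (2021). On the memory mechanism of tensor-power recurrent models. *AISTATS*.

Reeves, G. (2025). Dimension-free bounds for generalized first-order methods via Gaussian coupling. arXiv:2508.10782.

Schoenholz, S., Gilmer, J., Ganguli, S., and Sohl-Dickstein, J. (2017). Deep information propagation. *ICLR*.

Seleznova, M. (2026). How long does infinite width last? Signal propagation in long-range linear recurrences. arXiv:2605.05113.

Sutskever, I., Martens, J., and Hinton, G. (2011). Generating text with recurrent neural networks. *ICML*.

Yu, R., Zheng, S., Anandkumar, A., and Yue, Y. (2017). Long-term forecasting using higher order tensor RNNs. arXiv:1711.00073.

Zhao, J., Huang, F., Lv, J., Duan, Y., Qin, Z., Li, G., and Tian, G. (2020). Do RNN and LSTM have long memory? *ICML*.

# Supplementary material

Averaging over index shifts does not change $F$. Hence

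$$F(s)=\sqrt g\,Ws^{\otimes p},$$

where $W\in\mathbb R^{n\times n^p}$ has i.i.d. $N(0,1/n)$ entries. Positive constants $c,C$ may change between occurrences. They depend on $p,\rho,L$ and any indicated subscripts. Except in Proposition 1, $n$ is sufficiently large.

For $g<g_c$, put $\Lambda=\kappa/\tau^3$ and $\bar\tau=\max(\tau,1)$. We distinguish two regimes.

- In the *near-critical regime*, $\tau\to\infty$ and $\Lambda\to\infty$.
- In the *bounded regime*, $\limsup g<g_c$. Constants may also depend on this limit.

## A Comparison with fresh weights

A *query scheme* has $N$ rounds. Round $i$ produces

$$Z_i=(e_i,\xi_i,Y_i)\in\mathbb R^{n\times4}.$$

Here $e_i$ is a fresh noise vector, $\xi_i\sim N(0,I_n/n)$ is a fresh *probe*, and $Y_i$ has two columns. Let $Z_i=U_iR_i$ be a QR factorization with nonnegative diagonal, and let $R=(R_1,\dots,R_N)$. The entries of $Y_1,Y_2$ are fresh $N(0,1/n)$ variables. For $i\ge3$,

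$$Y_i=W\Phi_i,\qquad\Phi_i=U_{i-2}^{\otimes p}Q_i,$$

where $Q_i\in\mathbb R^{4^p\times2}$ has orthonormal columns and is a measurable function of $R_1,\dots,R_{i-1}$. Denote this law by $\mathbb P$. Under the law $\mathbb P_0$, every $Y_i$ is instead drawn afresh.

These schemes contain the experiments we need. Suppose the coordinates of $s,z$ in the frame $U_i$ are functions of $R_1,\dots,R_i$. Then $F(s)$ and $DF(s)z$ are images under $\sqrt g\,WU_i^{\otimes p}$ of two tensors determined by those coordinates. Choose $Q_{i+2}$ so that its range contains both tensors. The vectors $F(s)+e_{i+2}$ and $DF(s)z$ then have coordinates in $U_{i+2}$ that are functions of $R_1,\dots,R_{i+2}$.

The odd rounds can thus carry a trajectory started from zero and a tangent vector started at a probe. The tangent vector may be replaced by a second trajectory, started later from zero with the same noise. All inner products at equal times are functions of $R$. The even rounds can carry another experiment with independent noise. Under $\mathbb P_0$ the two experiments are independent, and each evolves as if $W$ were redrawn at every step.

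**Lemma 1.** *There are $c,C$ such that every query scheme with $N\le cn$ has the following properties.*

*(i) For every event $B$ determined by $R$,*

$$\mathbb P(B)\le e^{CN^2/n}\,\mathbb P_0(B)+e^{-cn}.$$

*(ii) Suppose $a<N$ and $N(N-a)/n\to0$. Let $0\le w(R)\le e^{o(n)}$, and suppose $\bar w=\mathbb E_0[w\mid R_1,\dots,R_a]\le1$. Then $\mathbb Ew=\mathbb E\bar w+o(1)$.*

**Proof.** Let $\mathcal F_i=\sigma(Z_1,\dots,Z_i)$. For a small constant $\eta$, chosen below, define

$$\mathcal U_i=\{\|[U_1\cdots U_i]^\top[U_1\cdots U_i]-I\|\le\eta\},\qquad \mathcal R_i=\{\max_{j\le i}\|R_j\|\le2\},$$

and $G_i=\mathcal U_i\cap\mathcal R_i$. Put

$$X_i=n\sum_{j<i}\|U_j^\top U_i\|_F^4,$$

with $X_i=0$ for $i\le1$. On $\mathcal U_i$, each $k\le i$ satisfies

$$\sum_{j\le i,\ j\ne k}\|U_j^\top U_k\|_F^2\le4\eta^2. \tag{3}$$

*Step 1: one likelihood ratio.* The first two rounds have the same law under both measures. For $i\ge2$, let $\Psi=[\Phi_3\cdots\Phi_i]$, and let $\Pi$ project onto its range. By Gaussian conditioning, given $\mathcal F_i$, the matrix $Y_{i+1}$ has mean $\bar Y=W\Pi\Phi_{i+1}$. Its rows are independent Gaussians with covariance $(I-S)/n$, where $S=\Phi_{i+1}^\top\Pi\Phi_{i+1}$.

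Since $p\ge2$,

$$\|\Phi_{j+2}^\top\Phi_{k+2}\|\le\|U_j^\top U_k\|^2.$$

On $G_i$, bounding block row sums by (3) gives $\|\Psi^\top\Psi-I\|\le4\eta^2$. We also have $\|\Psi^\top\Phi_{i+1}\|_F^2\le2X_{i-1}/n$ and $\|W\Psi\|=\|[Y_3\cdots Y_i]\|\le3$. Therefore, for small $\eta$,

$$\|\bar Y\|_F^2+\operatorname{tr}S\le CX_{i-1}/n\le C\eta^4\le1/16. \tag{4}$$

Let $\ell_{i+1}$ be the conditional density of round $i+1$ relative to $\mathbb P_0$. On $G_i\cap\mathcal R_{i+1}$, the Gaussian density formula gives

$$\log\ell_{i+1}=n\langle\bar Y(I-S)^{-1},Y_{i+1}\rangle+O(X_{i-1}). \tag{5}$$

The constants in (4) and (5) do not depend on $\eta$.

*Step 2: moments.* Under $\mathbb P_0$, rotational invariance makes the frames $U_i$ i.i.d. and independent of $R$. Each is distributed as the first four columns of $O_1O_2$. Here $O_1$ is Haar on $SO(l)$ and acts on the output coordinates, while $O_2$ is independently Haar on the copy of $SO(n-1)$ fixing the first coordinate.

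A 1-Lipschitz function of independent Haar matrices in $SO(n_j)$, for the Frobenius metric, exceeds its mean by $x$ with probability at most $\exp(-(\min_jn_j-2)x^2/24)$ (Meckes, 2019, Thm. 5.17). Hence 1-Lipschitz functions of $U_i$ are sub-Gaussian with variance proxy $C/n$.

Since $\mathbb E_0U_i=0$, (4) and (5) give a constant $A$, independent of $\eta$, such that

$$\mathbb E_0[\ell_{i+1}^{2r}\mid\mathcal F_i,R]\le e^{2AX_{i-1}}\qquad(|r|\le2) \tag{6}$$

on $G_i\cap\mathcal R_{i+1}$.

On $\mathcal U_i$, the seminorm $\varphi(U)=(\sum_{j\le i}\|U_j^\top U\|_F^4)^{1/4}$ is 2-Lipschitz, and its conditional fourth moment is at most $CN/n^2$. Let $\Theta=\sqrt n\,(\varphi(U_{i+1})-\mathbb E_0[\varphi(U_{i+1})\mid\mathcal F_i])^+$. This variable has uniformly sub-Gaussian tails, and

$$X_{i+1}\le CN/n+8\Theta^4/n.$$

On $\mathcal U_{i+1}$, (3) gives $\Theta^4/n\le4\eta^2\Theta^2$. Using $e^x\le1+xe^x$ and fixing $\eta$ small enough, we obtain

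$$\mathbb E_0[e^{8AX_{i+1}}\mathbf 1_{\mathcal U_{i+1}}\mid\mathcal F_i,R]\le e^{CN/n}.$$

Set $\Xi_i=A(2X_i+X_{i-1})$. Cauchy–Schwarz and (6) now give, on $G_i\cap\mathcal R_{i+1}$,

$$\mathbb E_0[\ell_{i+1}^re^{2\Xi_{i+1}}\mathbf 1_{\mathcal U_{i+1}}\mid\mathcal F_i,R]\le e^{\Xi_i+CN/n}. \tag{7}$$

By iteration, for $a<i$ and on $G_a\cap\mathcal R_i$,

$$\mathbb E_0[(\ell_{a+1}\cdots\ell_i)^re^{2\Xi_i}\mathbf 1_{\mathcal U_i}\mid\mathcal F_a,R]\le e^{\Xi_a+CN(i-a)/n}. \tag{8}$$

*Step 3: the good event.* Under $\mathbb P_0$, let $Z=[Z_1\cdots Z_N]$. For a unit vector $x$, the coordinates of $Zx$ are independent centered Gaussians. Their variances are at most $C/n$ and sum to one. Bernstein's inequality and a net of size $9^{4N}$ show that $\|Z^\top Z-I\|\le\eta/10$ outside probability $e^{-cn}$, provided $N/n$ is small enough. This event implies $G_N$, so $\mathbb P_0(G_N^c)\le e^{-cn}$.

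Under $\mathbb P$, (4) gives $\mathbb P(G_i\cap\mathcal R_{i+1}^c)\le e^{-cn}$. By (6) and (8),

$$\mathbb E_0[(\ell_1\cdots\ell_{i+1})^2\mathbf 1_{G_i\cap\mathcal R_{i+1}}]\le e^{CN^2/n}.$$

Cauchy–Schwarz then bounds $\mathbb P(G_i\cap\mathcal R_{i+1}\cap\mathcal U_{i+1}^c)$ by $e^{CN^2/n-cn}$. Summing over $i$ gives $\mathbb P(G_N^c)\le e^{-cn}$ when $N/n$ is small enough. Together with (8) for $a=0$ and $r=1$, this proves (i).

*Step 4: proof of (ii).* Let $m_i=\mathbb E[e^{2\Xi_i}\mathbf 1_{G_i}]$. By (7), $m_{i+1}\le e^{CN/n}\sqrt{m_i}$, so $m_i\le e^{2CN/n}=1+o(1)$. As $\Xi_a\ge0$ and $\mathbb P(G_a)\to1$, it follows that $e^{\Xi_a}\mathbf 1_{G_a}\to1$ in $L^1(\mathbb P)$.

Let $\pi=\mathbb P_0(\mathcal U_N\mid\mathcal F_a)$. Cauchy–Schwarz and (8) give

$$\mathbb E[(1-\pi)\mathbf 1_{G_a}]\le e^{CN^2/n}\,\mathbb P_0(\mathcal U_N^c)^{1/2}\to0.$$

On $G_a\cap\mathcal R_N$, (8) with $r=\pm1$ and Cauchy–Schwarz yield

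$$\pi^2e^{-\Xi_a-o(1)}\le\mathbb E_0[\ell_{a+1}\cdots\ell_N\mathbf 1_{\mathcal U_N}\mid\mathcal F_a,R]\le e^{\Xi_a+o(1)}.$$

Multiply by $w\mathbf 1_{G_a\cap\mathcal R_N}$, take $\mathbb E_0[\,\cdot\mid\mathcal F_a]$, and then take $\mathbb E$. The middle term becomes $\mathbb E[w\mathbf 1_{G_N}]$. Since $w\le e^{o(n)}$, events of probability $e^{-cn}$ contribute $o(1)$. The middle term is therefore $\mathbb Ew+o(1)$, and both outer terms are $\mathbb E\bar w+o(1)$. ∎

## B The energy under fresh weights

Under $\mathbb P_0$, the energy is a Markov chain. Given $q_t=q$, put $a=gq^p$. With independent chi-square variables,

$$q_{t+1}\overset d=\left(\frac an+\frac1l\right)\chi_l^2+\frac an\chi_{n-l}^2. \tag{9}$$

The chain is thus stochastically increasing in both $g$ and its initial value.

Write $q_{t+1}=f(q_t)+\zeta_{t+1}$. The variable $\zeta$ is centered, with variance

$$v(q)=\frac2l+\frac{2a^2+4a}{n}.$$

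For $g\le g_c$, $q\le L+1$ and $|\theta|\le cn$, the chi-square moment generating function gives

$$\log\mathbb E_0e^{\theta\zeta}=\tfrac12v(q)\theta^2\bigl(1+O(|\theta|/n)\bigr). \tag{10}$$

In particular, $\mathbb P_0(|\zeta|>x)\le2e^{-cn\min(x^2,x)}$. The law tilted by $e^{\theta\zeta}$ has mean $v(q)\theta(1+O(|\theta|/n))$ and variance $O(1/n)$.

In the near-critical regime, put $D=q_+-q_-$ and factor the drift as

$$b(q)=f(q)-q=(q-q_-)(q-q_+)\beta(q).$$

On $[0,L+1]$ we have $c\le\beta(q)\le C$. As $q\to q_c$,

$$\beta(q)\to\beta_c=\frac{(p-1)^2}{2p},\qquad v(q)\sim v_c=\frac2l+\frac{2(2p-1)}{(p-1)^2n}.$$

Since $b'(q_-)\sim-1/\tau$, we get $D\sim1/(\beta_c\tau)$. Also $\kappa=1/(3v_c\beta_c^2)$. Hence, for $0\le x\le1$,

$$\frac2{v_c}\int_{q_-}^{q_-+xD}|b|=(3x^2-2x^3+o(1))\Lambda. \tag{11}$$

Let $T^+$ be the first time the energy exceeds $L+1$. The initial energy is zero unless stated otherwise.

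**Lemma 2.** *In the near-critical regime:*

*(i) For fixed $x\in(0,1]$, uniformly in $k$,*

$$\mathbb P_0\bigl(\max_{t\le k}q_t\ge q_-+xD\bigr)\le(1+k/\tau)\,e^{-(3x^2-2x^3-o(1))\Lambda}.$$

*(ii) If $k/\tau\to\infty$, then $\mathbb P_0(T^+\le k)\ge e^{-(1+o(1))\Lambda}$, uniformly in the initial energy.*

*In either regime, for fixed $\gamma>0$:*

*(iii) Outside probability $n^2e^{-c_\gamma n/\bar\tau^3}$, all $t\le4n$ satisfy*

$$-2e^{-t/\tau}-\gamma/\bar\tau\le q_t-q_-\le\gamma/\bar\tau.$$

*(iv) For $K\le n$,*

$$\mathbb P_0\Bigl(\sum_{t<\min(T^+,4K)}(q_t-q_-)^+>\gamma K/\bar\tau\Bigr)\le n^2e^{-c_\gamma K/\bar\tau}.$$

**Proof of (i).** It suffices to treat $x<1$. Fix $0<\epsilon<\min(x,1-x)$ and put

$$\psi(q)=(1-\epsilon)^2\frac2{v_c}\int_0^q(-b)^+.$$

The derivative $\psi'$ is bounded by $Cn/\tau^2$ and is $Cn/\tau$-Lipschitz. Thus

$$\psi(y+\zeta)\le\psi(y)+\psi'(y)\zeta+\frac{Cn}\tau\min(\zeta^2,|\zeta|).$$

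Hölder's inequality with exponents $1/(1-\epsilon)$ and $1/\epsilon$, together with (10), gives for $q\le q_+$

$$\log\mathbb E_0[e^{\psi(q_{t+1})}\mid q_t=q]\le\psi(f(q))+\frac{(1+o(1))v_c\,\psi'(f(q))^2}{2(1-\epsilon)}+\frac{C_\epsilon}\tau.$$

For $q\le q_-$, the right side is $C_\epsilon/\tau$. For $q\in[q_-,q_+]$, the bound $|b'|\le C/\tau$ shows that $\psi'=(1+o(1))\psi'(q)$ throughout $[f(q),q]$. The right side is then at most

$$\psi(q)-c_\epsilon nb(q)^2+C_\epsilon/\tau.$$

On $[q_-+\epsilon D,q_+-\epsilon D]$ we have $nb^2\ge c_\epsilon\Lambda/\tau$, so this is at most $\psi(q)$.

Before the chain reaches $q_-+xD$, the expected increment of $e^{\psi(q_t)}$ is therefore at most $(C_\epsilon/\tau)e^{\psi(q_-+\epsilon D)}$. Apply optional stopping, Markov's inequality and (11), and let $\epsilon\downarrow0$.

**Proof of (ii).** By monotonicity, start at zero. Fix $\epsilon\in(0,1)$. Up to $T^+$, tilt each transition so that its drift is

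$$\tilde b=\max(|b|,\epsilon/\tau^2).$$

The change in drift is $O(\tau^{-2})$ and vanishes unless $|q-q_c|\le C/\tau$. By (10), a step has relative entropy $(1+o(1))(\tilde b-b)^2/(2v_c)$.

Let $x=q-q_-$. We have $\tilde b\ge c_\epsilon(x^2+\tau^{-2})$. Decreasing $c_\epsilon$, we may assume this lower bound is at most $|x|+1/\tau$. Monotonicity of the arctangent then gives

$$\arctan(\tau(x+\tilde b))-\arctan(\tau x)\ge c_\epsilon/\tau.$$

The centered fluctuation changes the expected increment by at most $C\tau^2/n=o(1/\tau)$. Since the arctangent is bounded, the tilted law satisfies $\tilde{\mathbb E}T^+\le C_\epsilon\tau$.

To bound the total entropy, put

$$\Omega(q)=\int_0^q\frac{(\tilde b-b)^2}{2v_c\tilde b}.$$

The integrand equals $2|b|/v_c$ where $b\le-\epsilon/\tau^2$, and vanishes where $b\ge\epsilon/\tau^2$. On the remaining set, of length $O(1/\tau)$, it is at most $2\epsilon/(v_c\tau^2)$. By (11), $\Omega(\infty)\le(1+C\epsilon+o(1))\Lambda$.

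The function $\Omega$ is nondecreasing, and $\Omega'$ is $Cn/\tau$-Lipschitz. Wherever $\Omega'\ne0$, we have $\tilde b\le C/\tau^2$. It follows that

$$\tilde{\mathbb E}[\Omega(q_{t+1})-\Omega(q)\mid q_t=q]\ge\Omega'(q)\tilde b(q)-C(n/\tau^5+1/\tau).$$

Summing to $T^+$ bounds the total relative entropy by

$$\mathrm{KL}\le(1+o(1))\bigl[\Omega(\infty)+C_\epsilon(n/\tau^4+1)\bigr]\le(1+C\epsilon+o(1))\Lambda.$$

For $B=\{T^+\le k\}$, we have $\tilde{\mathbb P}(B)\to1$. The data-processing inequality gives

$$\tilde{\mathbb P}(B)\log\frac1{\mathbb P_0(B)}\le\mathrm{KL}+\log2.$$

Letting $\epsilon\downarrow0$ proves (ii).

**Proof of (iii).** We may take $\gamma$ small. In the near-critical regime, the upper bound follows from (i). In the bounded regime, $f(q_-+x)\le q_-+(1-c)x$ for small $x>0$. The upper bound therefore persists while every $\zeta_t\le c\gamma/\bar\tau$, and (10) applies.

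For the lower bound, convexity of $f$ gives

$$q_t-q_-\ge-2e^{-t/\tau}+\sum_{j\le t}e^{-(t-j)/\tau}\zeta_j.$$

Replace $\zeta_j$ by zero for $j>T^+$. By (10), the resulting sum is below $-\gamma/\bar\tau$ with probability at most $\exp(-\theta\gamma/\bar\tau+C\theta^2\bar\tau/n)$. Take $\theta=c\gamma n/\bar\tau^2$ and sum over $t$.

**Proof of (iv).** The bounded regime follows from (iii). In the near-critical regime, we must exclude long stays near the unstable fixed point.

Fix a small $\epsilon>0$. Choose a smooth function $h_0$ with $0\le h_0'\le1$ that equals the identity on $[-1,\infty)$ and is constant on $(-\infty,-1-\epsilon]$. Put

$$h(y)=Dh_0(y/D),\qquad V(y)=(h(y)^2+\delta^2)^{-1/4},\qquad\delta^2=A_0\tau/n,$$

where $A_0$ is a large constant chosen below. Note that $\delta/D\to0$. Write $y=q-q_+$ and

$$\bar y=f(q)-q_+=my,\qquad m=1+(q-q_-)\beta(q).$$

We claim that, for $0\le q\le L+1$,

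$$\mathbb E_0V(\bar y+\zeta)\le V(y)\exp\bigl(-c(q-q_-)^++C\epsilon/\tau\bigr), \tag{12}$$

with $c,C$ independent of $\epsilon$.

For $j\le3$ we have $|V^{(j)}|\le C_\epsilon V(h^2+\delta^2)^{-j/2}$. Also $|(\log V)'|\le(h^2+\delta^2)^{-1/2}\le1/\delta$. Taylor's theorem and (10) give

$$\frac{\mathbb E_0V(\bar y+\zeta)}{V(\bar y)}=1+\frac{v(q)}2\frac{V''(\bar y)}{V(\bar y)}+O_\epsilon(\tau^{-3/2}), \tag{13}$$

because the remainder is at most $C_\epsilon\mathbb E_0[|\zeta/\delta|^3e^{|\zeta|/\delta}]$. For $q\ge q_-$, we also have

$$\frac{V(\bar y)}{V(y)}=(1+(m^2-1)w)^{-1/4},\qquad w=\frac{y^2}{y^2+\delta^2}. \tag{14}$$

First suppose $|y|\le D/2$. Then $m-1$ has order $1/\tau$, and

$$\frac{V''(y)}{V(y)}=\frac{(1-w)(\frac52w-1)}{2\delta^2}\le\frac{\frac72w-1}{2\delta^2}.$$

Replacing $y$ by $\bar y$ changes $w$ by $O(1/\tau)$. The logarithm of the product of (13) and (14) is at most

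$$-\frac{cw}\tau+\frac{v(q)}{4\delta^2}\left(\frac72w-1\right)+o(1/\tau).$$

For large fixed $A_0$, the coefficient of $w$ is nonpositive. The expression is then at most $-c/\tau$, which proves (12) in this case.

Now suppose $|y|>D/2$. Then $|h(\bar y)|\ge D/2$, so (13) is $1+o(1/\tau)$. If $q\ge q_-$, then $w\ge1/2$, and (14) is at most $e^{-c(q-q_-)}$. If $q<q_-$, then $V(\bar y)=V(y)$ unless $q_--f(q)\le\epsilon D$. In that remaining case, $q_--q\le2\epsilon D$ and $b(q)\le C\epsilon D^2$. Hence $\log(V(\bar y)/V(y))\le b(q)/D\le C\epsilon/\tau$. This proves (12).

Consequently,

$$V(q_t-q_+)\exp\Bigl(c\sum_{j<t}(q_j-q_-)^+-C\epsilon t/\tau\Bigr),$$

stopped at $T^+$, is a nonnegative supermartingale. Its initial value is at most $n$. Before $T^+$, we have $V\ge c$, and each summand is at most $L+1$. Choose $\epsilon$ small in terms of $\gamma$ and apply the maximal inequality. ∎

## C From short windows to long times

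Work in either regime, and choose an integer $K$ with

$$C_0\bar\tau\log n\le K\le c_0n/\bar\tau, \tag{15}$$

where $C_0$ is large and $c_0$ is small. Put $u=K/\bar\tau$.

For $j\ge0$, let $s^j_t$ solve (1) with the same tensor and noise as $s_t$, but start from zero at time $jK$. Denote its Jacobians by $J^j_{t,t'}$. Let $T_j$ be the first time its energy exceeds $L+1$. Call $j$ *viable* if $T_j>(j+1)K$. Call $j$ *regular* if both of the following hold.

**(R1)** For $jK\le t\le t'\le\min(T_j,(j+4)K)$,

$$\|J^j_{t,t'}\|\le\exp\left(\frac u{40}-\frac{t'-t}{4\bar\tau}\right).$$

**(R2)** For $i\in\{j+1,j+2\}$, if $\min(T_j,T_i)>(i+1)K$, then

$$|s^j_{(i+1)K}-s^i_{(i+1)K}|\le e^{-9u/40}.$$

**Lemma 3.** *Each index fails to be regular with probability at most $e^{-cu}$.*

**Proof.** First use fresh weights. Take states $s,s'$ with energies $q,q'\le L+1$, and advance them with the same weights and noise. Put

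$$\mathcal N=|s-s'|^2+\sqrt n\,(q-q')^2,\qquad\lambda=f'(\max(q,q')).$$

The expected squared distance after the step is

$$d^2=g\bigl(q^p+q'^p-2\langle s,s'\rangle^p\bigr)\le\lambda|s-s'|^2+C(q-q')^2.$$

Indeed, for $\bar q=(q+q')/2$ we have $q^p+q'^p-2\bar q^p\le C(q-q')^2$. Since $|\langle s,s'\rangle|\le\bar q$, we also have $2(\bar q^p-\langle s,s'\rangle^p)\le p\bar q^{p-1}|s-s'|^2$.

The new energy difference is the inner product of the difference and the sum of the new states. It is a sum of independent products of centered Gaussians, with mean $f(q)-f(q')$ and variance at most $Cd^2/n$. The new value $\mathcal N'$ therefore satisfies

$$\mathbb E_0\mathcal N'\le\bigl(\max(\lambda,\lambda^2)+C/\sqrt n\bigr)\mathcal N.$$

Since $\bar\tau\ll\sqrt n$, this implies

$$\mathbb E_0\mathcal N'\le\exp\left(-\frac1{2\bar\tau}+C(q-q_-)^++C(q'-q_-)^+\right)\mathcal N. \tag{16}$$

Put $s'=s+xz$, divide by $x^2$, and let $x\to0$. Then (16) also holds for a tangent vector $z$, with $q'=q$ and $\mathcal N=|z|^2+4\sqrt n\,\langle s,z\rangle^2$.

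Apply (16) either to the pair in (R2), starting at $t=iK$, or to a tangent vector started at a probe at time $t<T_j$. The expected initial value of $\mathcal N$ is at most $C\sqrt n$. By Lemma 2(iv), the energy terms in (16) sum to at most $u/80$, outside probability $2n^2e^{-cu}$. The maximal inequality then gives

$$\mathcal N_{t'}\le\exp\left(\frac{3u}{80}-\frac{t'-t}{2\bar\tau}\right) \tag{17}$$

at all times in the window up to the first exit, outside probability $n^Ce^{-cu}$.

Lemma 1(i) transfers this estimate to $\mathbb P$, since $K^2/n\le c_0u$. This proves the required bound for (R2).

For (R1), condition on the tensor and the noise. For any matrix $J$, a probe satisfies $|J\xi|^2\ge\|J\|^2/n$ with probability at least $1/4$. Since $n\le e^{u/80}$, failure of (R1) for a given $t$ forces failure of (17) with conditional probability at least $1/4$. The cases $t=jK$ and $t=T_j$ are immediate, since the Jacobian is then zero or the identity. Sum over $t$ and use (15) to absorb powers of $n$. ∎

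Let $E_M$ be the event that all of the following hold:

- $\|W\|_F\le n^p$, which holds w.h.p. by Markov's inequality;
- every $j\le M$ is regular;
- zero is viable, and no two consecutive indices up to $M$ are both nonviable.

**Lemma 4.** *On $E_M$, let $j\le M$ be viable with $(j+1)K<T$. For $(j+1)K\le t\le t'\le\min(T_j,(j+4)K)$,*

$$|s_t-s^j_t|\le4e^{-u/5},\qquad\|J_{t,t'}-J^j_{t,t'}\|\le e^{-u/10}. \tag{18}$$

*Moreover, on $E_M$:*

*(i) If $j\le M$ is viable and $T_j\le(j+4)K$, then $T\le T_j$.*

*(ii) If every $s^j$ with $j\le M$ has energy at most $5/2$ during its first $4K$ steps, then $T>MK$.*

**Proof.** Put $r=2e^{-9u/40}$, $t_0=(j+1)K$ and $\Delta_t=s_t-s_t^j$. Suppose first that $|\Delta_{t_0}|\le r$. On any fixed ball, the second derivative of $F$ has norm at most $n^C$. Thus

$$\Delta_t=J^j_{t_0,t}\Delta_{t_0}+\sum_{i=t_0}^{t-1}J^j_{i+1,t}\,O(n^C|\Delta_i|^2).$$

If the earlier errors are at most $2e^{u/40}r$, then (R1) bounds the sum by $n^Ce^{3u/40}r^2\le r/4$. Induction gives the first inequality in (18). It also gives $|\Delta_t|\le r/2$ when $t\ge t_0+K$.

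For the second inequality, use

$$J_{t,t'}-J^j_{t,t'}=\sum_{i=t}^{t'-1}J^j_{i+1,t'}\bigl(DF(s_i)-DF(s_i^j)\bigr)J_{t,i}.$$

Induction on $t'$ gives $\|J_{t,t'}\|\le2e^{u/40}$ and bounds the difference by $n^Ce^{-3u/20}\le e^{-u/10}$. If $T_j\le(j+4)K$, the first inequality also gives $q_{T_j}>L$, so $T\le T_j$.

We now verify the initial supposition by induction over viable indices. It holds for zero, because $s^0=s$. Let $i\le M$ be viable with $(i+1)K<T$, and let $j\in\{i-1,i-2\}$ be the preceding viable index. Then $T_j>(i+1)K$, by the previous paragraph. At time $(i+1)K$ we have $|s-s^j|\le r/2$, and (R2) gives $|s^j-s^i|\le r/2$. This proves (18).

Statement (i) follows, and is immediate if $T\le(j+1)K$. For (ii), $s^0=s$ gives $T>4K$. If $T\le MK$, choose $j$ with $(j+1)K<T\le(j+2)K$. Then (18) gives $q_T\le5/2+o(1)<L$, a contradiction. ∎

## D Proofs of the main results

To prove convergence in probability, we may pass to subsequences on which a single parameter case applies.

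### D.1 Proof of Proposition 1

The pairs $(W,x)$ with $|x|=1$ and $Wx^{\otimes p}=0$ form a manifold of dimension $n^{p+1}-1$. Its projection onto the space of weights is a null set. Almost surely, then, $F$ has no zero on the unit sphere. By homogeneity, there is $r>0$ such that $|F(s)|\ge4|s|$ for $|s|\ge r$.

Condition on $W$. From any state, the next state has norm at least $r$ with probability bounded away from zero. With positive probability, the subsequent noises have norms at most $2r,4r,8r,\dots$. The corresponding states then have norms at least $2r,4r,8r,\dots$. The probability of divergence is thus bounded below uniformly over states. Lévy's zero–one law completes the proof. ∎

### D.2 Proof of Theorem 1

**Part (a).** Take $K=\lfloor c_1n\rfloor$ with $c_1$ small. By Lemmas 1(i) and 2(iii), a restarted trajectory exceeds energy $5/2$ within $4K$ steps with probability at most $e^{-cn}$. Lemma 3 gives the same type of bound for failure of regularity. For $M=\lfloor e^{c_2n}\rfloor$ with $c_2$ small, a union bound and Lemma 4(ii) give $T>MK$ w.h.p.

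**Part (b) when $\Lambda\le\frac1{20}\log n$.** Fix $\epsilon\in(0,1/2]$. Lemma 2(i) gives

$$\mathbb P_0(T\le\tau e^{(1-\epsilon)\Lambda})\to0.$$

Applying Lemma 2(ii) to consecutive blocks of length $\lceil\tau\Lambda\rceil$ gives

$$\mathbb P_0(T>\tau e^{(1+\epsilon)\Lambda})\to0. \tag{19}$$

Both events involve $o(\sqrt n)$ steps. Lemma 1(i) transfers both conclusions to $\mathbb P$.

**Part (c).** We may assume $\omega_n\le\log n$. Choose a gain $g'<g$ whose value of $\Lambda$ is $\frac12\log\omega_n$. By (19) and the monotonicity in (9), $\mathbb P_0(T>\omega_nn^{1/3})\to0$ at gain $g$. Lemma 1(i), whose constants do not depend on $g$, completes this case.

**Part (b) when $\Lambda\ge\frac1{20}\log n$.** Put

$$\omega=\min(\Lambda,\tau)^{1/4},\qquad K=\lceil\omega\tau\Lambda\rceil,\qquad k=\lceil\omega\tau\rceil. \tag{20}$$

Then (15) holds, and

$$\Lambda\ll u=e^{o(\Lambda)},\qquad K^2/n=o(\Lambda),\qquad Kk/n\to0.$$

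By Lemmas 1(i) and 2(i), a restarted trajectory reaches $q_+$ within $4K$ steps with probability at most $e^{-(1-o(1))\Lambda}$. Viability of two consecutive indices depends on disjoint noise. Running them as the two experiments of a query scheme shows that both fail with probability at most $e^{-(2-o(1))\Lambda}$. Together with Lemma 3, this gives

$$\mathbb P(E_M)\to1\qquad\text{for }M\le e^{3\Lambda/2}. \tag{21}$$

Take $M=\lfloor e^{(1-\epsilon)\Lambda}\rfloor$. Since $q_+<5/2$, a union bound and Lemma 4(ii) give $T>MK$ w.h.p. This is the required lower bound.

For the upper bound, we need an escape probability for a typical fixed tensor. Define

$$B_j=\{(j+1)K<T_j\le(j+1)K+k\}.$$

Let $\pi(q)$ be the probability under $\mathbb P_0$ of exceeding $L+1$ within $k$ steps from energy $q$. Lemma 2(ii) gives $\pi(q)\ge e^{-(1+o(1))\Lambda}$ uniformly. Set

$$w=\mathbf 1_{B_0}/\pi(q_K).$$

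Under $\mathbb P_0$, its conditional mean given the first $K$ steps is the indicator that zero is viable. Let $w'$ be a copy with the same tensor and independent noise. The corresponding conditional mean of $ww'$ is the product of the two viability indicators.

Both $w$ and $ww'$ are at most $e^{o(n)}$. Apply Lemma 1(ii) with $a=2K$ and $N=2(K+k)$. It gives $\mathbb Ew\to1$ and $\mathbb Eww'\to1$. Since $w,w'$ are i.i.d. given $W$, we conclude that $\mathbb E[w\mid W]\to1$ in $L^2$. Therefore, w.h.p. over $W$,

$$\mathbb P(B_0\mid W)\ge e^{-(1+o(1))\Lambda}.$$

Given $W$, the events $B_0,B_2,B_4,\dots$ are independent and equally likely. For $M=\lfloor e^{(1+\epsilon)\Lambda}\rfloor$, one of them with index at most $M$ occurs w.h.p. By (21) and Lemma 4(i), $T\le(M+2)K$ w.h.p. Since $\log(K/\tau)=o(\Lambda)$ and $\epsilon$ is arbitrary, (b) follows. ∎

### D.3 Proof of Theorem 2

If $\log H>3\Lambda/2$, Theorem 1(b,c) gives $T\le H$ w.h.p., and the claim follows. Otherwise $\Lambda\gg\log n$. In the near-critical regime, choose $K$ as in (20). In the bounded regime, take $K=\lceil\sqrt{n\log H}\rceil$. In both cases (15) holds, and

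$$K^2/n+\log n\ll n/\bar\tau^3. \tag{22}$$

The event $E_H$ holds w.h.p. This follows from (21) in the first case, and from Lemmas 1(i), 2(iii) and 3 in the second.

*Lags above $K$.* Work on $E_H\cap\{T>H\}$. Every interval of length at most $K$ in $[0,H]$ lies either in $[0,4K]$ or in the range of (18) for some viable index. By (R1) and (18), its Jacobian has norm at most $2e^{u/40}$. If its length is exactly $K$, the norm is at most $2e^{-u/10}$. Splitting into such intervals gives

$$\max_{K<k\le H}\|J_{H-k,H}\|\le4e^{u/40-u/10}\to0.$$

For these lags, $e^{-k/\tau}\to0$ uniformly as well.

*Lags up to $K$.* Choose $j$ with $(j+2)K\le H<(j+3)K$. W.h.p. $T_j>(j+4)K$. By (18), it suffices to analyze $J^j_{H-k,H}$. In the rest of this proof, $s_t$ and $q_t$ refer to that restarted trajectory.

Fix $k\le K$ and a small $\epsilon>0$. Start a tangent vector $z_t$ at the probe of time $H-k$, and put $\eta'=\epsilon\bar\tau^{-3/2}$. Consider the event that

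$$|q_t-q_-|\le\epsilon/\bar\tau\quad(H-K\le t\le H),\qquad\|Z_i^\top Z_i-I\|\le\eta'\quad\text{in every round}.$$

It is determined by $R$. By Lemma 2(iii), Bernstein's inequality, Lemma 1(i) and (22), its failure probability is at most $e^{-c_\epsilon n/\bar\tau^3}$.

Express $s_{t+1}$ and $z_{t+1}$ in the columns of the corresponding $Z_i$. Let $\alpha_t$ be the absolute cosine of the angle between $s_t$ and $z_t$. The two coefficient vectors have squared norms

$$f(q_t)\quad\text{and}\quad f'(q_t)\bigl(1+(p-1)\alpha_t^2\bigr)|z_t|^2,$$

and inner product $f'(q_t)\langle s_t,z_t\rangle$. On the event above, it follows that

$$\alpha_{t+1}\le\sqrt{\frac{q_tf'(q_t)}{f(q_t)}}\,\alpha_t+C\eta'\le e^{-1/(4\bar\tau)}\alpha_t+C\eta'.$$

Initially $\alpha_{H-k}\le C\eta'$, because the state does not use the probe column. Hence $\alpha_t^2\le C\bar\tau^2\eta'^2=C\epsilon^2/\bar\tau$. The formula for the squared norm now gives

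$$\log\frac{|z_{t+1}|^2}{|z_t|^2}=-\frac1\tau+O(\epsilon/\bar\tau).$$

The initial squared norm is $1+O(\epsilon)$. Summing, and using $\tau\le\bar\tau$, we obtain uniformly in $k$

$$\bigl||z_H|^2-e^{-k/\tau}\bigr|\le C\epsilon. \tag{23}$$

Finally, condition on the tensor and noise. By Markov's inequality and a union bound, w.h.p. the conditional failure probability of (23) is at most $\epsilon^2$ for every $k\le K$. Over the probe, the Gaussian quadratic form $X=|z_H|^2$ satisfies

$$\mathbb E_\xi X=\tfrac1n\|J^j_{H-k,H}\|_F^2,\qquad\mathbb E_\xi X^2\le3(\mathbb E_\xi X)^2.$$

The failure event therefore contributes at most $\sqrt3\,\epsilon\,\mathbb E_\xi X$ to its mean. Thus $|\mathbb E_\xi X-e^{-k/\tau}|\le C\epsilon$ for all $k\le K$. Let $\epsilon\downarrow0$. ∎

### D.4 Proof of Theorem 3

The assumptions give $1\ll k_*\ll n^{1/3}$. If $g\ge g_c$ or $\tau\ge(1+\epsilon/2)k_*$, Theorem 1 and $\log n\ll\log H$ give $T\le H$ w.h.p. Then $\mu_H=0$.

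Otherwise, Theorem 2 shows that w.h.p. either $T\le H$ or every $k>(1+\epsilon)k_*$ satisfies

$$\Gamma_H(k)\le\exp\left(-\frac{1+\epsilon}{1+\epsilon/2}\right)+o(1)<1/e.$$

This proves the upper bound.

For $\tau=(1-\epsilon/2)k_*$, Theorem 1(b) gives $T>H$ w.h.p. Theorem 2 then gives $\Gamma_H(\lceil(1-\epsilon)k_*\rceil)>1/e$ w.h.p., which proves the lower bound. ∎
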